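# SHARP OBSTRUCTIONS TO PLAYER-WISE LINEAR INDEPENDENCE IN GENERALIZED NASH EQUILIBRIUM PROBLEMS WITH SHARED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Homotopy methods for generalized Nash equilibrium problems have been analysed under the assumption that every player satisfies the linear independence constraint qualification (LICQ) at every feasible point. We determine how far this assumption can hold when the coupling constraints are shared. For player-wise convex constraints and a bounded feasible set, it holds only for classical Nash games. For jointly convex constraints, the least dimension that it allows for the recession cone of the feasible set is the vertex cover number of the coupling graph. We also treat nonconvex constraints common to all $N$ players. If one of them is active somewhere on a compact feasible set, and the private constraints are convex and satisfy LICQ, then $N-1$ players violate LICQ at the same point. With one shared constraint, smooth data and joint LICQ, we obtain sharp lower bounds on the Hausdorff dimension of the sets of violation.

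*2020 Mathematics Subject Classification.* Primary: 90C33, 91A10; Secondary: 90C31.

*Key words and phrases.* Generalized Nash equilibrium problem, shared constraints, constraint qualification, homotopy method.

## 1. Introduction

In a generalized Nash equilibrium problem (GNEP), the strategies available to a player depend on the choices of the others. In the most studied case, which goes back to Rosen [12], the dependence comes from shared constraints: an inequality that involves several players is imposed on each of them. We refer to [4] for applications and algorithms.

Xu, Dai and Yu [14] proposed a homotopy method for the GNEP on a bounded feasible set. Fan, Jiang and Li [5] enlarged the set of initial points and considered unbounded feasible sets. Both analyses assume that, at every feasible point, each player's active constraints have linearly independent gradients with respect to that player's own variables. This is condition (C2), or (C2′), in [5]. The same condition arises in polynomial optimization. Nie and Tang [11, Proposition 3.6] show that it characterizes when their construction can express the Lagrange multipliers as rational functions whose denominators are positive on the feasible set.

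In nonlinear programming, LICQ on the whole feasible set is a generic property. For shared constraints, Shikhman [13, Theorem 2.4] proved that the joint version, which uses gradients with respect to all variables, is still generic. The player-wise version is not. Dorsch, Jongen and Shikhman [2, 3] studied the degeneracies of the players' subproblems, and [13, Examples 2.9 and 3.3] exhibits violations that survive small perturbations.

Such examples leave open whether the condition holds for other games with shared constraints. For polytopes an elementary count rules this out. If a shared constraint is active somewhere, it is active at a vertex. There at least as many constraints as variables are active, and the shared one is counted by two players. The count says nothing about curved feasible sets, which may have no vertices.

In this paper we show that the obstruction is topological, and we measure its size.

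1. For player-wise convex constraints and a bounded feasible set, a player who satisfies LICQ everywhere shares no active constraint with a player who satisfies even the Mangasarian–Fromovitz constraint qualification (MFCQ) everywhere (Theorem 2.5).
2. For jointly convex constraints, any coupling graph and any prescription of LICQ and MFCQ to the players, we find the least possible dimension of the recession cone (Theorem 2.6). Under (C2′), one active constraint common to $N$ players requires $N-1$ independent recession directions.
3. On a compact feasible set with convex private constraints satisfying LICQ, suppose that the shared constraints are common to all players and that one is active somewhere. Then $N-1$ players violate LICQ simultaneously (Theorem 2.8). With one shared constraint, smooth data and joint LICQ, Theorem 2.9 gives optimal dimension bounds.

To our knowledge these results are new. The closest in spirit is that of Kulkarni and Shanbhag [8], who showed that the hypotheses of a theorem of Harker, applied in the natural way to shared constraints, are impossible to satisfy in most settings.

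Section 2 contains the results and their proofs. Section 3 gives examples on sharpness, two of which also show that the convergence theorem of [5] needs further hypotheses. Section 4 concludes.

## 2. Shared constraints and player-wise constraint qualifications

There are $N\ge2$ players. Player $i$ controls $x^i\in\mathbb R^{n_i}$, where $n_i\geq 1$, and we write $x=(x^{-i},x^i)\in\mathbb R^n$. The constraint functions $g_1,\dots,g_m:\mathbb R^n\to\mathbb R$ are of class $C^2$. Each $g_j$ has a nonempty *scope* $S_j\subseteq\{1,\dots,N\}$ and depends only on the $x^i$ with $i\in S_j$. Player $i$ solves

$$\min_{x^i}\ u_i(x^{-i},x^i)\quad\text{s.t.}\quad g_j(x^{-i},x^i)\le0\ \text{ for all } j \text{ with } i\in S_j. \tag{1}$$

A constraint is *private* if $|S_j|=1$ and *shared* otherwise. The private affine equalities allowed in [5] can be eliminated by taking affine coordinates on their solution sets. This preserves convexity and LICQ, so we omit them. Put

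$$C=\{x: g_j(x)\le0,\ j=1,\dots,m\},\qquad I(x)=\{j:g_j(x)=0\},$$

$$I_i(x)=\{j\in I(x):i\in S_j\},\qquad J_i=\{j:S_j=\{i\}\},$$

$$P_i=\{x^i:g_j(x^i)\le0,\ j\in J_i\},\qquad P_i^0=\{x^i:g_j(x^i)<0,\ j\in J_i\}.$$

We always assume that $C\neq\emptyset$. At a point $x\in C$ we say that

- player $i$ satisfies *LICQ* if the vectors $\nabla_{x^i}g_j(x)$, $j\in I_i(x)$, are linearly independent;
- player $i$ satisfies *MFCQ* if there is $v$ with $\nabla_{x^i}g_j(x)^Tv<0$ for all $j\in I_i(x)$;
- *joint LICQ* holds if the vectors $\nabla g_j(x)$, $j\in I(x)$, are linearly independent.

Let $\Sigma_i\subseteq C$ be the set where player $i$ violates LICQ. Condition (C2′) says that every $\Sigma_i$ is empty.

The *coupling graph* has the players as vertices. Two players $i\ne l$ are adjacent if some $g_j$ with $i,l\in S_j$ is active at a point of $C$.

We first collect three lemmas from topology. The first is a version of Ehresmann's fibration theorem for sets with corners. We include the standard proof because we must keep track of the active constraints.

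**Lemma 2.1.** *Let $U\subseteq\mathbb R^n$ be open, $f:U\to\mathbb R^d$ of class $C^2$, $Y\subseteq\mathbb R^d$ convex, and $J\subseteq\{1,\dots,m\}$. Put*

$$X=\{x\in U:f(x)\in Y,\ g_j(x)\le0 \text{ for } j\in J\}.$$

*Suppose that $f:X\to Y$ is proper, and that at every $x\in X$ the vectors $\nabla f_1(x),\dots,\nabla f_d(x)$ and $\nabla g_j(x)$, $j\in J\cap I(x)$, are linearly independent. Let $y_0\in Y$ and $F=X\cap f^{-1}(y_0)$. Then there is a homeomorphism $\Phi:Y\times F\to X$ with*

$$f(\Phi(y,z))=y,\qquad \Phi(y_0,z)=z,\qquad J\cap I(\Phi(y,z))=J\cap I(z).$$

*Proof.* By independence, on a neighbourhood of each $\bar x\in X$ there is a $C^1$ field $W$ of $n\times d$ matrices with $Df\,W=I_d$ and $\nabla g_j^TW=0$ for $j\in J\cap I(\bar x)$. Shrink the neighbourhood so that the other constraints in $J$ are negative on it. Glue these fields by a smooth, locally finite partition of unity. We obtain a $C^1$ field $W$ on an open set $O\supseteq X$ such that $Df\,W=I_d$ and, for each $j\in J$, $\nabla g_j^TW=0$ near every zero of $g_j$ in $O$.

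Along a solution of $\dot x=W(x)v$ we have $f(x(t))=f(x(0))+tv$. For $j\in J$, the set of times at which $g_j=0$ is open and closed, so the sign of $g_j$ is constant. Suppose that $x(0)\in X$ and $f(x(0))+v\in Y$. For $0\le t\le1$ the solution stays in the part of $X$ above a segment of $Y$. This part is compact, so the solution exists on $[0,1]$. Define $\Phi(y,z)=x(1)$ for $x(0)=z$ and $v=y-y_0$. Reversing the flow gives a continuous inverse. ∎

**Lemma 2.2.** *Let $C$ be compact, let joint LICQ hold on $C$, and let $J\subseteq\{1,\dots,m\}$. There is a continuous map $\psi:[0,1]\times C\to C$ with $\psi(0,x)=x$ and $I(\psi(t,x))=I(x)\setminus J$ for $t>0$.*

*Proof.* Near $\bar x\in C$ choose a $C^1$ vector field $V$ with $\nabla g_j^TV=-1$ for $j\in I(\bar x)\cap J$ and $\nabla g_j^TV=0$ for $j\in I(\bar x)\setminus J$. Glue these fields as above. Along a trajectory starting in $C$, the sign of $g_j$ is constant for $j\notin J$. For $j\in J$ the derivative of $g_j$ is $-1$ at each zero, so $g_j<0$ at all positive times. The forward flow therefore stays in the compact set $C$, and it defines $\psi$. ∎

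We write $H_c^q$ for sheaf cohomology with compact supports and coefficients in $\mathbb Z_2$.

**Lemma 2.3** (see [1, 9])**.** *On locally compact Hausdorff spaces, $H^q_c$ is functorial for proper maps and invariant under proper homotopies. Moreover:*

*(a) $H_c^0(X)\ne0$ if $X$ is compact and nonempty;*

*(b) $H_c^{q+d}(\mathbb R^d\times X)\cong H_c^q(X)$;*

*(c) $H_c^n(X)=0$ if $X$ is closed in $\mathbb R^n$ and $X\ne\mathbb R^n$.*

Our first two theorems use the convexity required of the constraints in (C1′) of [5].

**Assumption 1.** For every $j$ and every $i\in S_j$, the function $g_j(x^{-i},\cdot)$ is convex for each $x^{-i}$.

**Lemma 2.4.** *Let Assumption 1 hold. Let $i\neq l$ belong to $S_k$, and let $g_k(\bar x)=0$ for some $\bar x\in C$. If player $i$ satisfies LICQ on $C$ and player $l$ satisfies MFCQ on $C$, then the slice*

$$X=\{x\in C:x^r=\bar x^r\text{ for } r\ne i,l\}$$

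*is unbounded.*

*Proof.* Suppose that $X$ is bounded, and hence compact. Freeze the other players and write $(v,y)=(x^i,x^l)$. Let $J=\{j:i\in S_j\}$. Let $Y$ be the convex set of all $y$ satisfying the constraints whose scope contains $l$ but not $i$. Since player $i$ satisfies LICQ, Lemma 2.1 applies to $X$ and $f(v,y)=y$, with $y_0=\bar x^l$. Writing $\Phi(y,\bar x)=(\sigma(y),y)$, we obtain a continuous map $\sigma$ with

$$(\sigma(y),y)\in X,\qquad g_k(\sigma(y),y)=0\qquad\text{for all }y\in Y. \tag{2}$$

In particular, $Y=f(X)$ is compact.

We finish with the selection argument of Fan and Browder. For $y\in Y$, MFCQ at $(\sigma(y),y)$ gives a point $y'$ such that all constraints of player $l$ are strict at $(\sigma(y),y')$. Thus $y'\in Y$ and $g_k(\sigma(y),y')<0$. By compactness, there are $y'_1,\dots,y'_p\in Y$ such that the open sets $\{y\in Y:g_k(\sigma(y),y_s')<0\}$ cover $Y$.

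Take a subordinate partition of unity $\theta_1,\dots,\theta_p$ and put $\rho(y)=\sum_s\theta_s(y)y'_s$. By convexity, $\rho$ maps $Y$ into $Y$ and $g_k(\sigma(y),\rho(y))<0$ for all $y\in Y$. Brouwer's theorem gives a fixed point of $\rho$, which contradicts (2). ∎

**Theorem 2.5.** *Let Assumption 1 hold and let $C$ be bounded. Then no edge of the coupling graph joins a player satisfying LICQ on $C$ to a player satisfying MFCQ on $C$. In particular, under (C2′) no shared constraint is active at any point of $C$, and $C=P_1\times\dots\times P_N$.*

*Proof.* The first assertion follows from Lemma 2.4. Since LICQ implies MFCQ, under (C2′) the coupling graph has no edges. All shared constraints are then strict on $C$. Hence $C$ is a nonempty, open and closed subset of the connected set $P_1\times\dots\times P_N$. ∎

We next determine how unbounded $C$ must be. Let $G$ be a graph on the players, and let $L\subseteq M\subseteq\{1,\dots,N\}$. Let $G_{L,M}$ consist of the edges of $G$ with one end in $L$ and the other in $M$. Its vertex cover number $\tau(G_{L,M})$ is the least size of a set of players meeting all these edges. We write $\operatorname{rec}C$ for the recession cone of $C$.

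**Theorem 2.6.** *Fix $G$, $L$ and $M$. Consider the games (1) in which every $g_j$ is convex on $\mathbb R^n$, the coupling graph is $G$, the players in $L$ satisfy LICQ on $C$, and the players in $M$ satisfy MFCQ on $C$. Over these games, with arbitrary dimensions $n_i$,*

$$\min\ \dim\operatorname{rec}C=\tau(G_{L,M}).$$

*The minimum is attained by a game with linear shared constraints and a strictly feasible point. In particular, under (C2′) the minimum is $\tau(G)$.*

*Proof.* We begin with the lower bound. Let $V$ be the linear span of $\operatorname{rec}C$. Choose $\dim V$ coordinates of $\mathbb R^n$ onto which $V$ projects injectively, and let $T$ be the set of players who control them. Then $|T|\le\dim V$, and every nonzero vector of $V$ has a nonzero block belonging to a player in $T$.

For an edge $\{i,l\}$ of $G_{L,M}$, the slice in Lemma 2.4 is closed, convex and unbounded, so it contains a ray. The direction of this ray lies in $\operatorname{rec}C$ and vanishes outside the blocks $i$ and $l$. Hence $i\in T$ or $l\in T$, and $\dim V\ge\tau(G_{L,M})$.

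For the upper bound, let $T$ be a minimum vertex cover of $G_{L,M}$. Put $Q=M\setminus T$ and $R=3\sqrt N$. Player $i$ controls $v^i\in\mathbb R^N$ and, if $i\in T$, an additional scalar $t_i$. The private constraint of player $i$ is

$$\|v^i\|^2+e^{-t_i}\le1\ \ (i\in T),\qquad \|v^i\|^2\le R^2\ \ (i\in Q),\qquad \|v^i\|^2\le1\ \ (\text{otherwise}).$$

For each edge $\{i,l\}$ of $G$, players $i$ and $l$ share the constraint

$$v^i_l+v^l_i\le c_{il},\qquad c_{il}=\begin{cases}R,& i,l\in Q,\\ 0,&\text{otherwise.}\end{cases}$$

Take all $t_i=1$. Setting every coordinate of $v$ equal to a small negative number gives a strictly feasible point. A constraint with $c_{il}=0$ is active at $v=0$. A constraint with $c_{il}=R$ is active when $v^i_l=v^l_i=R/2$ and the other coordinates of $v$ vanish. These points are feasible, so the coupling graph is $G$. The recession cone is $\{v=0,\ t\ge0\}$, which has dimension $|T|$.

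It remains to check the constraint qualifications. The gradients of the shared constraints of player $i$ with respect to $x^i$ are distinct coordinate vectors of the $v^i$-space.

(i) If $i\in T$, the private gradient has a nonzero $t_i$-component. Hence LICQ holds.

(ii) If $i\in L\setminus T$, no neighbour of $i$ lies in $Q$, because $T$ is a cover. Thus $|v^i_l|=|v^l_i|\le1$ whenever the constraint of $\{i,l\}$ is active. LICQ can fail only if the private constraint is active and $v^i$ is supported on such coordinates. This would give $R^2=\|v^i\|^2\le N$, which is false.

(iii) If $i\in Q$ and $x\in C$, the strategy $v^i=(-2,\dots,-2)$ satisfies all constraints of player $i$ strictly against $x^{-i}$. By convexity, MFCQ holds. ∎

We now ask how many players must violate LICQ at the same point, and on how large a set. Here the shared constraints need no convexity.

**Assumption 2.** The private constraint functions are convex, every shared constraint has scope $\{1,\dots,N\}$, the set $C$ is compact, and some shared constraint is active at a point of $C$.

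For $x\in C$ define

$$K_i(x)=\Big\{\lambda\in\mathbb R^m:\ \lambda_j=0\text{ for }j\notin I(x)\setminus J_i,\quad \sum_j\lambda_j\nabla_{x^{-i}}g_j(x)=0\Big\},$$

$$D_i=\{x\in C:K_i(x)\ne\{0\}\},\qquad D_{i,c}=\{x\in C:\dim K_i(x)=c\}.$$

Taking limits of unit vectors $\lambda$ shows that $D_i$ is closed.

Suppose that Assumption 2 holds and that joint LICQ holds on $C$. Then $\lambda\mapsto\sum_j\lambda_j\nabla_{x^i}g_j(x)$ is injective on $K_i(x)$. Only the shared entries of $\lambda$ contribute to this sum. Hence $\dim K_i(x)$ is at most $n_i$, and at most the number of shared constraints active at $x$. Also, every nonzero $\lambda\in K_i(x)$ has a nonzero shared entry, so it gives a linear dependence for each player $l\neq i$. Therefore

$$D_i\subseteq\bigcap_{l\ne i}\Sigma_l. \tag{3}$$

Let $\mathcal H^s$ denote $s$-dimensional Hausdorff measure, so that $\mathcal H^0$ is counting measure. Put $C^{(i)}=\{x\in C:x^i\in P_i^0\}$.

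**Lemma 2.7.** *Let Assumption 2 hold and let joint LICQ hold on $C$. Suppose that $\mathcal H^{n_i-c}(D_{i,c})=0$ for $c=1,\dots,n_i$. Then there are a compact set $F\subseteq C^{(i)}$ and a homeomorphism $\Theta:\mathbb R^{n_i}\times F\to C^{(i)}$ with $\Theta(0,z)=z$ and $I(\Theta(w,z))=I(z)$.*

*Proof.* Write $d=n_i$. The open convex set $P_i^0$ is nonempty by Lemma 2.2. On it define

$$b(y)=\tfrac12\|y\|^2-\sum_{j\in J_i}\log(-g_j(y)).$$

We claim that the following subset of $\mathbb R^d$ has measure zero:

$$B=\Big\{\nabla b(x^i)-\sum_j\lambda_j\nabla_{x^i}g_j(x):\ x\in D_i\cap C^{(i)},\ \lambda\in K_i(x)\Big\}.$$

Split $D_i\cap C^{(i)}$ into finitely many pieces $E$ according to $I(x)$, the number $c=\dim K_i(x)$, and the position of a largest nonsingular submatrix of $(\nabla_{x^{-i}}g_j(x))_{j\in I(x)}$. On each piece, Cramer's rule gives a basis of $K_i(x)$ whose vectors extend to $C^1$ functions on a neighbourhood of $E$. So $B$ is a finite union of images of sets $E\times\mathbb R^c$ under $C^1$ maps.

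If $c=d$, then $E$ is empty. If $c<d$, then $\mathcal H^{d-c}(E)=0$ implies $\mathcal H^d(E\times\mathbb R^c)=0$. Indeed, the product of a unit $c$-cube and a set of diameter at most $r\le1$ is covered by $O(r^{-c})$ sets of diameter $O(r)$. Locally Lipschitz maps preserve $\mathcal H^d$-null sets, and the claim follows.

Choose $a\notin B$ and put $\varphi(y)=b(y)-a^Ty$. This function is strongly convex. Its sublevel sets are compact subsets of $P_i^0$, since each concave function $-g_j$, $j\in J_i$, has an affine majorant. Let $y_0$ be its minimizer, and add a constant so that $\varphi(y_0)=0$. Put $F=\{x\in C:x^i=y_0\}$.

The set $F$ does not meet $D_i$, for otherwise $\lambda=0$ would give $a=\nabla b(y_0)\in B$. Since $D_i$ is compact, there is $\delta>0$ such that

$$C_\delta=\{x\in C^{(i)}:\varphi(x^i)<\delta\}$$

does not meet $D_i$. Hence Lemma 2.1 applies with all the constraints, $f(x)=x^i$ and $Y=\{\varphi<\delta\}$. There is a homeomorphism from the open convex set $Y$ to $\mathbb R^d$ that takes $y_0$ to $0$. We obtain a homeomorphism $\mathbb R^d\times F\to C_\delta$ that preserves active sets and takes $(0,z)$ to $z$.

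It remains to identify $C^{(i)}$ with $C_\delta$. Let $f(x)=\varphi(x^i)$ and $x\in C^{(i)}\setminus F$, so that $\nabla f(x)\ne0$. If $\nabla f(x)=\sum_{j\in I(x)}\lambda_j\nabla g_j(x)$, then $0\ne\lambda\in K_i(x)$ and $a\in B$, a contradiction. By joint LICQ, $\nabla f(x)$ and the active gradients are therefore linearly independent.

The map $f:C^{(i)}\setminus F\to(0,\infty)$ is proper. Lemma 2.1 gives a homeomorphism $\Phi:(0,\infty)\times F'\to C^{(i)}\setminus F$, where $F'$ is a level set of $f$ in $C^{(i)}$. Let $\kappa:(0,\infty)\to(0,\delta)$ be a homeomorphism that is the identity on $(0,\delta/2]$. The map $\Phi(s,z)\mapsto\Phi(\kappa(s),z)$ preserves active sets and is the identity where $f<\delta/2$. Extended by the identity on $F$, it is a homeomorphism from $C^{(i)}$ to $C_\delta$. ∎

**Theorem 2.8.** *Let Assumption 2 hold.*

*(a) If joint LICQ holds on $C$, then $\mathcal H^{n_i-c}(D_{i,c})>0$ for some player $i$ and some $c\in\{1,\dots,n_i\}$.*

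*(b) If each player's active private constraints have linearly independent gradients at every point of $C$, then there is a point of $C$ at which at least $N-1$ players violate LICQ.*

*Proof.* (a) Suppose the contrary, so that Lemma 2.7 applies to every player. Define locally compact sets by $X_0=C$ and $X_i=X_{i-1}\cap C^{(i)}$. We prove by induction that

$$H_c^{n_1+\dots+n_i}(X_i)\ne0,\qquad i=0,\dots,N. \tag{4}$$

For $i=0$ this is Lemma 2.3(a). Assume that $H_c^q(X_{i-1})\ne0$, where $q=n_1+\dots+n_{i-1}$, and take $F$ and $\Theta$ for player $i$.

First deform $C$ into $C^{(i)}$ by Lemma 2.2 with $J=J_i$. Then apply the deformation $\Theta(w,z)\mapsto\Theta((1-t)w,z)$. Together these give a homotopy $h:[0,1]\times C\to C$ from the identity to a map into $F$.

Along $h$, no constraint outside $J_i$ changes between active and inactive. A point of $C$ lies in $X_{i-1}$ exactly when no constraint in $J_1\cup\dots\cup J_{i-1}$ is active. Hence

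$$h^{-1}(X_{i-1})=[0,1]\times X_{i-1}.$$

As $C$ is compact, $h$ restricts to a proper homotopy of $X_{i-1}$. It ends in the closed subset $Z=F\cap X_{i-1}$. The identity of $H_c^q(X_{i-1})$ therefore factors through $H^q_c(Z)$, and so $H_c^q(Z)\ne0$. Since $\Theta$ maps $\mathbb R^{n_i}\times Z$ onto $X_i$, Lemma 2.3(b) gives (4).

The set $X_N$ is closed in $P^0=P_1^0\times\dots\times P_N^0$, which is homeomorphic to $\mathbb R^n$. By (4) and Lemma 2.3(c), $X_N=P^0$, and thus $P^0\subseteq C$.

Now let a shared constraint $g_k$ be active at $\bar x\in C$. Joint LICQ gives $v$ with $\nabla g_k(\bar x)^Tv=1$ and $\nabla g_j(\bar x)^Tv=-1$ for all active private constraints. For small $\varepsilon>0$ we have $\bar x+\varepsilon v\in P^0\setminus C$, a contradiction.

(b) If joint LICQ holds on $C$, use (a) and (3). Otherwise the active gradients are linearly dependent at some $x\in C$. By hypothesis, a shared constraint has a nonzero coefficient in this dependence. Then all $N$ players violate LICQ at $x$. ∎

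**Theorem 2.9.** *Let Assumption 2 hold with exactly one shared constraint. Suppose that the $g_j$ are of class $C^\infty$ and that joint LICQ holds on $C$. Then*

*(a) $\mathcal H^{n_i-1}\big(\bigcap_{l\ne i}\Sigma_l\big)>0$ for some player $i$;*

*(b) $\mathcal H^{n-n_i-1}(\Sigma_i)>0$ for every player $i$, with at most one exception.*

*Proof.* Here $\dim K_i(x)\le1$, so (a) follows from Theorem 2.8(a) and (3). For $N=2$, assertions (a) and (b) coincide.

Let $N>2$, let $g_1$ be the shared constraint, and suppose that players 1 and 2 are both exceptions in (b). Put $\pi(x)=(x^3,\dots,x^N)\in\mathbb R^p$ and $C_w=C\cap\pi^{-1}(w)$. By [10, Theorem 7.7], if $s\geq0$ and $\mathcal H^{s+p}(A)=0$, then $\mathcal H^s(A\cap\pi^{-1}(w))=0$ for almost every $w$. Thus, for almost every $w$,

$$\mathcal H^{n_2-1}(\Sigma_1\cap C_w)=\mathcal H^{n_1-1}(\Sigma_2\cap C_w)=0.$$

By joint LICQ, each set $\{x\in C:I(x)=J\}$ is a smooth manifold. By Sard's theorem, almost every $w$ is a regular value of $\pi$ on all these manifolds. For such $w$, the two-player game obtained by freezing $\pi(x)=w$ satisfies joint LICQ on $C_w$. The case $N=2$ now shows that, for almost every $w$, the constraint $g_1$ is nowhere active on $C_w$.

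On the other hand, the manifold $Z=\{x\in C:I(x)=\{1\}\}$ is nonempty by Lemma 2.2. It has dimension $n-1$, so it is not contained in $\Sigma_1$. At a point of $Z\setminus\Sigma_1$ we have $\nabla_{x^1}g_1\ne0$. By the implicit function theorem, $\pi(Z)$ contains a nonempty open set, a contradiction. ∎

**Remark 2.10.** Let $A_i(x)$ have the columns $(\nabla_{x^i}g_j(x),\,g_j(x)e_j)$, where $j$ runs over the constraints of player $i$. For polynomial data, Nie and Tang [11] obtain rational multiplier expressions from identities $\hat L_i(x)A_i(x)=q_i(x)I$. The matrix $A_i$ loses column rank on $\Sigma_i$, so $q_i$ vanishes there.

Under the hypotheses of Theorem 2.5, two adjacent players therefore cannot both have $q_i>0$ on $C$, whatever the degrees of $\hat L_i$ and $q_i$. Under those of Theorem 2.8(b), some $N-1$ of the denominators have a common zero in $C$.

## 3. Examples

The first example shows that Theorems 2.8(b) and 2.9 are sharp. The next two show that two of the structural hypotheses cannot be dropped. The last concerns the unbounded case.

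**Example 3.1.** Let the only constraint be $\|x\|^2\le1$, shared by all players. Then

$$\Sigma_i=\{x:\|x\|=1,\ x^i=0\}$$

is a sphere of dimension $n-n_i-1$, and $\bigcap_{l\ne i}\Sigma_l$ is a sphere of dimension $n_i-1$. No point lies in all $N$ sets $\Sigma_i$. Hence neither the number $N-1$ nor the two dimensions can be increased, for any $n_1,\dots,n_N$.

The exceptional player in Theorem 2.9(b) can occur. Take the private constraints $\|x^1\|^2\le N^2$ and $\|x^l\|^2\le1$ for $l\ge2$, and the shared constraint $\sum_ix^i_1\le0$. Player 1 can violate LICQ only if the shared constraint is active and $x^1=\pm Ne_1$. This is impossible, since activity gives $|x^1_1|\le N-1$. So $\Sigma_1=\emptyset$, and joint LICQ follows as well.

**Example 3.2.** Let two players have the private constraints $1\le\|x^i\|^2\le4$ in $\mathbb R^2$, and let them share $(x^1)^Tx^2\le0$. Where the shared constraint is active, $x^1$ and $x^2$ are nonzero and orthogonal. Both players therefore satisfy LICQ on the compact set $C$. Thus Theorems 2.5 and 2.8 fail without convexity of the private constraints.

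**Example 3.3.** Consider a game whose coupling constraints are not shared:

$$\min_x\ -x\quad\text{s.t. } y^2-x\le0,\qquad\qquad \min_y\ -y\quad\text{s.t. } x^2-y\le0.$$

The feasible set is compact and convex, is not a product, and contains the strictly feasible point $(1/2,1/2)$. Both players satisfy LICQ everywhere. Hence Theorem 2.5 does not extend to constraints that are not shared.

All of (C1′)–(C4′) in [5] hold, the coercivity condition (C4′) vacuously. Yet neither player ever has a best response, so there is no equilibrium, and [5, Theorem 2.8] is not valid as stated. Nonexistence of equilibria under such constraints is itself well known; see, for instance, [7, Proposition B.1].

**Example 3.4.** Let two scalar players share the constraint $g(x,y)=(x-y)^2-1\le0$, with costs

$$u_1=\tfrac12x^2+2xy,\qquad u_2=\tfrac12y^2-2xy.$$

The game is strongly monotone and has the equilibrium $(0,0)$. It satisfies (C1′)–(C4′), and its recession cone has the least dimension allowed by Theorem 2.6. The homotopy equations of [5] are

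$$(1-\mu)\big(x+2y+2\lambda^1(x-y)\big)+\mu(x-x_0)=0,$$

$$(1-\mu)\big(y-2x-2\lambda^2(x-y)\big)+\mu(y-y_0)=0,$$

$$\lambda^ig(x,y)=\mu\lambda_0^i\,g(x_0,y_0),\qquad i=1,2.$$

Along the path, as long as $\mu>0$, we have $|x-y|<1$ and $\lambda^1/\lambda^2=r$, where $r=\lambda_0^1/\lambda_0^2$. Take a strictly feasible initial point with $x_0,y_0>8$ and $r>5$. Add $r$ times the second equation to the first. At the level $\mu=(r-3)/(2r-2)\in(1/4,1/2)$ this gives

$$(r+2-2\mu)(y-x)=\mu(x_0+ry_0).$$

The left side is less than $r+2$, and the right side exceeds $2r+2$. For this open set of initial points the path never reaches that level, so it does not approach $\mu=0$.

## 4. Conclusion

For player-wise convex shared constraints, the linear independence hypothesis used in [5, 14] admits no bounded game other than a classical Nash game. For jointly convex constraints it requires as many independent recession directions as the vertex cover number of the coupling graph, and this bound is attained for every graph.

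A convergence theory for bounded, player-wise convex games must therefore weaken the hypothesis. If MFCQ is kept for all players, then LICQ on the whole feasible set must be given up for every coupled player. Player-wise MFCQ, versions of which are used in [6], and joint LICQ are both compatible with active shared constraints on a bounded set.

When several shared constraints are active together, we do not know whether $\bigcap_{l\ne i}\Sigma_l$ must still have dimension at least $n_i-1$ for some $i$. In that case Theorem 2.8(a) gives only the bound $n_i-c$.
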